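# How much a time varying order can accelerate dissipative nabla Caputo systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the system ${}^{\rm C}\nabla^{\alpha(k)}x(k)=\rho f(x(k))$, where the gain $\rho$ is fixed, $0<\alpha(k)\le1$, and $f$ is continuous, dissipative and has a zero. The question is how small the worst-case residual $\|f(x(k))\|$ can be made by choosing the order. At a prescribed final time $K$, the best constant order gives $\Theta(\log K/K)$, whereas the best time varying order gives $\Theta(1/K)$. If one order sequence must serve all times, the rate $1/k$ is impossible: the worst-case residual is at least $c\log k/(k\log\log k)$ for infinitely many $k$. For linear systems in the Euclidean norm, an explicit oscillating order attains this rate at all times. Among monotone sequences, the optimal all-time rate is $\log k/k$ for both linear and nonlinear systems. For nonlinear systems with unrestricted sequences, a factor $\log\log k$ in the all-time rate remains open.

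## 1. Introduction

The order of a fractional system is often treated as a design parameter, and letting it vary in time gives further freedom. It is natural to ask what this freedom can achieve.

Stability of fractional systems is usually proved by bounding the fractional derivative of a convex Lyapunov function [2,3]. Wei, Chen, Liu and Wang [1] obtained such inequalities for nabla differences. They observed that the Caputo inequalities survive a time varying order, and they applied the constant order version to an implicit gradient algorithm. Later work developed further stability criteria [4] and studied variable order maps [5]. It is also classical that an order below one damps linear rotations [6]. These results do not identify the fastest order sequence.

A benchmark comes from fixed point theory. For $\alpha\equiv1$, the algorithm of [1] is the proximal point method, whose worst-case residual on monotone problems is $\Theta(k^{-1/2})$ [7,8]. Halpern's anchored iteration achieves $O(1/k)$ at all times [9–11], and this is optimal [12,13]. Its weights, however, are designed freely. In a fractional system, the single number $\alpha(k)$ dictates all the memory weights at step $k$. To our knowledge, the optimal rates under this constraint have not been determined.

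For dissipative fields with a zero, a fixed gain and orders in $(0,1]$, the contributions are as follows.

i) At a prescribed time $K$, the optimal worst-case residual is $\Theta(\log K/K)$ over constant orders and $\Theta(1/K)$ over time varying orders.

ii) No single order sequence matches Halpern's rate at all times. The lower bound $c\log k/(k\log\log k)$ holds infinitely often, and it is attained for linear Euclidean systems.

iii) Over monotone sequences, the optimal all-time rate is $\log k/k$. Hence the orders that attain the bound in ii) cannot be monotone.

Two ideas are borrowed. Estimating distances between iterates by transporting their weights comes from the analysis of Mann iterations [13–15]. Comparing two points by means of a concave modulus is the method of Ishii and Lions [16]. The distinction between prescribed-time and all-time rates has also been raised for gradient step sizes [17].

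Section 2 fixes the notation. Section 3 proves two-time Lyapunov inequalities, the lower bounds and the matching constructions. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\varepsilon=1-\alpha$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** Let $h_0=1$ and $h_j(\varepsilon)=\prod_{i=1}^j(1-\alpha/i)$. The nabla Caputo difference of order $\alpha(k)\in(0,1]$ is
$$
{}^{\rm C}\nabla^{\alpha(k)}x(k)=\sum_{j=1}^k h_{k-j}(\varepsilon(k))\,[x(j)-x(j-1)],\qquad k\ge1 .
$$

This is formula (85) of [1] with $a=1$. The endpoint $\alpha(k)=1$ gives the ordinary backward difference; Remark 1 shows that it can be avoided.

**Definition 2.** A continuous map $f:\mathbb R^\kappa\to\mathbb R^\kappa$ is *dissipative* for a norm $\|\cdot\|$ if
$$\|u-v\|\le\|u-v-\lambda(f(u)-f(v))\|\quad\text{for all }u,v\text{ and }\lambda>0.$$
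In the Euclidean norm this means $(u-v)^{\rm T}(f(u)-f(v))\le0$.

For such an $f$ with a zero $x^*$, and for $\rho>0$, consider
$$
{}^{\rm C}\nabla^{\alpha(k)}x(k)=\rho f(x(k)).\tag{1}
$$

**Definition 3.** For a given order sequence, $R_k$ is the supremum of $\rho\|f(x(k))\|/\|x(0)-x^*\|$ over all dimensions, norms, gains, dissipative fields and initial states $x(0)\ne x^*$. The same supremum over linear fields in the Euclidean norm is denoted by $L_k$.

From now on, normalize $\rho=1$, $x^*=0$ and $\|x(0)\|=1$, and put $x(k)=x(0)$ for $k<0$.

Let $\xi$ be a positive integer random variable with $\mathbb P(\xi>j)=h_j$, which is the Sibuya law [18]. Write
$$w_j=\mathbb P(\xi=j)=\frac{\alpha h_{j-1}}{j},\qquad m_G=\mathbb E\min(\xi,G)=\sum_{j=0}^{G-1}h_j .$$
Let $\xi(k)$ have this law with order $\alpha(k)$. Summation by parts turns (1) into
$$
x(k)=Jy(k),\qquad y(k)=\mathbb E\,x(k-\xi(k)),\qquad f(x(k))=x(k)-y(k),\tag{2}
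$$
where $J=(I-f)^{-1}$. The map $I-f$ is injective with closed range, and its range is open by invariance of domain. Thus $J$ is defined everywhere and nonexpansive. In particular, $\|x(k)\|\le1$ and $L_k\le R_k\le2$.

**Lemma 1.** For integers $G\ge1$,
$$
m_G=\prod_{j=1}^{G-1}\Big(1+\frac\varepsilon j\Big),\qquad Gh_G=\varepsilon m_G,\qquad G^\varepsilon\le m_G\le(eG)^\varepsilon.\tag{3}
$$
If $\varepsilon\le1/2$, then for $j\ge1$,
$$
\varepsilon j^{-\alpha}\le h_j\le2\varepsilon j^{-\alpha},\qquad w_{j+1}\le2\varepsilon j^{\varepsilon-2}.\tag{4}
$$
Moreover, $w_j$ is nonincreasing in $j$, and for $j\ge2$ it is nonincreasing in $\alpha\in[1/2,1]$.

*Proof.* The identities follow by induction. The bounds in (3) follow from $(1+1/j)^\varepsilon\le1+\varepsilon/j\le e^{\varepsilon/j}$, and they imply (4). The last statement follows from $w_j=\alpha(1-\alpha)\cdots(j-1-\alpha)/j!$. ∎

The *backward walk* is the Markov chain that jumps from $k$ to $k-\xi(k)$. Let $\xi_s$ be its $s$-th jump, and let $\varepsilon_s$ be the value of $\varepsilon$ where that jump starts. Conditioning on the past gives Wald's identity
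$$
\mathbb E\sum_{s\le N}\min(\xi_s,G)=\mathbb E\sum_{s\le N}m_G(\varepsilon_s)\tag{5}
$$
for every stopping time $N$.

The *rotation of frequency* $\omega>0$ is the dissipative field $f(x)=\mathrm i\omega x$ on $\mathbb C=\mathbb R^2$, with $x(0)=1$. Here $J$ is multiplication by $z=1/(1-\mathrm i\omega)$. Note that $|z|<1$ and $|z-1|\le\omega$.

## 3. Main Results

### 3.1. Two-time Lyapunov inequalities

The inequalities of [1] compare $x(k)$ with the equilibrium. Example 2 will show that this comparison alone cannot give the desired rates. We therefore compare $x(k)$ with an earlier state $x(l)$.

**Lemma 2.** Let $1\le l<k$ and $1/2\le\alpha(l)\le\alpha(k)<1$. Put $G=k-l$ and $q=h_G(\varepsilon(k))$. There are weights $\mu(i,j)\ge0$ on $\{j<l\le i<k\}$, of total mass $1-q$, such that
$$
\|x(k)-x(l)\|\le\sum\mu(i,j)\,\|x(i)-x(j)\|.\tag{6}
$$
If $\alpha(k)=\alpha(l)$, then
$$
\sum\mu(i,j)(i-j)=k-l,\tag{7}
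$$
and for any divisor $P$ of $G$ the weights can be supported on $i\equiv j\pmod P$.

*Proof.* Let $p_k$ be the law of $k-\xi(k)$. Lemma 1 gives $p_k(j)\le p_l(j)$ for $j<l$. In the identity
$$
y(k)-y(l)=\sum_{l\le i<k}p_k(i)x(i)-\sum_{j<l}[p_l(j)-p_k(j)]x(j),
$$
both families of coefficients are therefore nonnegative, and each has mass $1-q$. Let $\mu$ be any coupling of them. Since $J$ is nonexpansive, (6) follows.

If the orders agree, $p_k$ is the translate of $p_l$ by $G$. The two masses then agree on each residue class modulo $P$, so the classes can be coupled separately. Also,
$$\sum\mu\,(k-i)=m_G-Gq,\qquad \sum\mu\,(l-j)=\sum_{t\ge0}(h_t-h_{t+G})=m_G,$$
which gives (7). ∎

We shall group times into blocks of length $P$ after a time $a\ge0$. The block index is $b(t)=\max\{0,\lceil(t-a)/P\rceil\}$. Suppose that $k$ and $l$ are the first times of blocks $k'>l'\ge1$, and put $g=k'-l'$. Then $b(k-\xi)=\max\{0,k'-\lceil\xi/P\rceil\}$.

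Set $\bar m_g=\mathbb E\min(\lceil\xi/P\rceil,g)=\sum_{j=0}^{g-1}h_{jP}$. The marginals of $\mu$ give
$$
\begin{aligned}
\sum\mu\,(k'-b(i))+gq&=\bar m_g(\varepsilon(k)),\\
\sum\mu\,(l'-b(j))&=\bar m_g(\varepsilon(k))+\bar m_{l'}(\varepsilon(l))-\bar m_{k'}(\varepsilon(k)).
\end{aligned}\tag{8}
$$
For $P=1$ we have $\bar m_g=m_g$.

The next lemma converts the missing mass $q$ into a Lipschitz bound.

**Lemma 3.** Let $\theta\in[1/2,1]$ and $\beta>0$, and let $d(k,l)\le1$ for $0\le l<k\le M$. Suppose that whenever $k/2<l<k$, there are weights $\mu\ge0$ on $\{0\le j<l\le i<k\}$, of some total mass $1-q$, with $d(k,l)\le\sum\mu\,d(i,j)$ and
$$
\sum\mu\,(l-j)\le\sum\mu\,(k-i)+Gq\le\frac{G^\theta q}{\beta},\qquad G=k-l.\tag{9}
$$
Then for all $0\le l<k\le M$,
$$
d(k,l)\le(k-l)\Big(\frac{12/\beta+2M^{1-\theta}}{k}\Big)^{1/\theta}.
$$

*Proof.* Put $\eta=\beta/12$, $s(k,l)=(k-l)k^{-1/\theta}$ and $s_0=M^{1-1/\theta}/2$. Define
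$$
\Phi(s)=(1+\eta s_0^{-\theta})^{1/\theta}\,\frac{s}{(s^\theta+\eta)^{1/\theta}} .
$$
This function is increasing and concave. It satisfies $\Phi(s_0)=1$ and $\Phi-s\Phi'=s^{1+\theta}\Phi'/\eta$.

We prove $d(k,l)\le\Phi(s)$, where $s=s(k,l)$, by induction on $k$. If $l\le k/2$, then $s\ge s_0$ and the claim holds.

Otherwise, on the support of $\mu$,
$$
(k/i)^{1/\theta}\le(k/i)^2\le1+\frac{6(k-i)}k,\qquad (i-j)(k-i)\le G\,[(k-i)+(l-j)].
$$
The first inequality in (9) says that $\sum\mu\,(i-j)\le G$. Using (9) again, together with $s^\theta=G^\theta/k$, we get
$$
\sum\mu\,s(i,j)\le s+\frac{12\,s\,G^\theta q}{\beta k}=s+\frac{q\,s^{1+\theta}}\eta .
$$
Apply the induction hypothesis and bound $\Phi$ by its tangent at $s$:
$$
d(k,l)\le(1-q)\,[\Phi(s)-s\Phi'(s)]+\Phi'(s)\Big(s+\frac{q\,s^{1+\theta}}\eta\Big)=\Phi(s).
$$
Finally, $\Phi(s)\le s\,(1/\eta+s_0^{-\theta})^{1/\theta}$ and $s_0^{-\theta}\le2M^{1-\theta}$. ∎

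The best orders will use fractional steps only occasionally.

**Definition 4.** Let $P\ge2$ divide $T$, and let $T^\varepsilon=P$ with $\varepsilon\le1/2$. The order is a *pulse train* on $(a,a+T]$ if it equals $1-\varepsilon$ at the *pulses* $k\equiv a+1\pmod P$ and equals $1$ at the other times of this interval.

**Lemma 4.** For a pulse train, the following hold whatever the earlier orders are.

i) If $a+T/2<k\le a+T$, $l<k$ and $l\equiv k\pmod P$, then $\|x(k)-x(l)\|\le C(k-l)/(\varepsilon T)$.

ii) Suppose that
$$
\|x(k)-x(l)\|\le\Lambda(k-l)\quad\text{for all }l<k\text{ with }l\equiv k\ (\mathrm{mod}\ P)\tag{10}
$$
holds for $a<k\le a+P$. Then it holds for $a<k\le a+T$.

*Proof.* i) There are $M=T/P=T^\alpha$ blocks, each beginning with a pulse. For $k'>l'\ge1$, let $d(k',l')$ be half the distance between the states at the pulses of blocks $k'$ and $l'$. Put $d(k',0)=1$.

Inside a block, the state is obtained by iterating $J$. Hence $\|x(i)-x(j)\|\le2d(b(i),b(j))$ for congruent times $i>j$ with $a<i\le a+T$. By Lemma 2, $d$ satisfies the recursion in Lemma 3, with the image of $\mu$ under $b$ as weights.

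For $g\le M$, (4) gives
$$
\bar m_g\le1+2P^{-\alpha}g^\varepsilon\le3,\qquad g^\alpha h_{gP}\ge\varepsilon P^{-\alpha}.
$$
By (8), condition (9) holds with $\theta=\alpha$ and $\beta=\varepsilon P^{-\alpha}/3$. Since $M^\varepsilon=P^\alpha$, Lemma 3 yields, for $k'\ge M/2$,
$$
d(k',l')\le(k'-l')P\Big(\frac{74}{\varepsilon M}\Big)^{1/\alpha}\le\frac{C(k'-l')P}{\varepsilon T}.
$$
This covers $l>a$. If $l\le a$, then $k-l>T/2$ and the bound is trivial.

ii) Use induction on $k>a+P$. By the triangle inequality, it suffices to treat $l=k-P$. If $k$ is not a pulse, then $\|x(k)-x(l)\|\le\|x(k-1)-x(l-1)\|$. If $k$ is a pulse, apply (6) and (7), noting that $i\ge l>a$ on the support of $\mu$. ∎

### 3.2. Lower bounds

There are two obstructions. A large $\varepsilon(k)$ puts too much weight on $x(0)$. Uniformly small values of $\varepsilon$ fail to damp slow rotations.

**Lemma 5.** There is an absolute constant $\varepsilon_0\in(0,1/8]$ such that every order sequence has the following properties.

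i) $L_k\ge\varepsilon(k)\,k^{\varepsilon(k)-1}$.

ii) If $0\le\varepsilon_-\le\varepsilon(k)\le\varepsilon_+$ for $\sqrt K<k\le K$, and $K^{-1/3}\le\varepsilon_+\le\varepsilon_0$, then
$$
L_K\ge c\,\frac{K^{2\varepsilon_-/3}}{\varepsilon_+K}.\tag{11}
$$

*Proof.* i) Take a rotation and let $\omega\to\infty$. Then $x(j)\to0$ for $j\ge1$, so $|x(k)-y(k)|\to h_{k-1}\ge h_k$. Now use (3).

ii) Let $t=\lceil C_1\varepsilon_+K\rceil$, where the constant $C_1\ge1$ is fixed below. Take the rotation with $\omega=t^{\varepsilon_--1}/4$. Since $t\ge K^{2/3}$, we have $\omega\le K^{-1/2}/4$.

Put $a=\lfloor\sqrt K\rfloor$. Define $u(k)=1$ for $k\le a$, and $u(k)=z\,\mathbb E\,u(k-\xi(k))$ for $a<k\le K$. Then $|u|\le1$. By (2), $|x(k)-1|\le\omega k$ for $k\ge0$, so induction gives
$$
|x(K)-u(K)|\le\omega a\le1/4.\tag{12}
$$

*A Hölder estimate.* Let $W$ be the least constant such that
$$|u(k)-u(l)|\le W\Big(\frac{k-l}t\Big)^{3/4}\quad\text{for all }l<k\le K.$$
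We claim that $W\le2$. The constant is attained at a pair with $l\ge a$. Put $G=k-l$ for this pair. If $G\ge t$, the claim is immediate.

If $G<t$, run the backward walk from $k$ until it first reaches a point $l-O\le l$, after $N$ steps. Then $u(k)=\mathbb E\,z^Nu(l-O)$, so
$$
W(G/t)^{3/4}\le\omega\,\mathbb EN+Wt^{-3/4}\,\mathbb EO^{3/4}.\tag{13}
$$
The first $N-1$ jumps sum to less than $G$. Thus (5) gives $\mathbb E\sum_{s\le N}m_G(\varepsilon_s)\le2G$. By (3), $\mathbb EN\le2G^{1-\varepsilon_-}$, and hence $\omega\,\mathbb EN\le\frac12(G/t)^{3/4}$.

For $\varepsilon\le1/8$, (3) and (4) give
$$
\sum_{j>G/16}j^{3/4}w_{j+1}\le C\varepsilon G^{\varepsilon-1/4}\le C\varepsilon\, m_G\,G^{-1/4}.
$$
Since $O\le\xi_N-1$, summing this over the steps of the walk yields
$$\mathbb EO^{3/4}\le(G/16)^{3/4}+C\varepsilon_0G^{3/4}\le\tfrac12G^{3/4}$$
when $\varepsilon_0$ is small. Now (13) gives $W\le\frac12+\frac W2$, and the claim follows.

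*The loss of energy.* For $a<k\le K$, the Hölder estimate and (4) give
$$
\operatorname{Var}u(k-\xi(k))\le\mathbb E|u(k-\xi(k))-u(k-1)|^2\le4\sum_{j\ge1}w_{j+1}\min\{1,(j/t)^{3/2}\}\le\frac{C\varepsilon_+m_t(\varepsilon(k))}t .
$$
Since $(1+\omega^2)|u(k)|^2=|\mathbb E\,u(k-\xi(k))|^2$, it follows that
$$
|u(k)|^2\ge\mathbb E|u(k-\xi(k))|^2-\omega^2-\frac{C\varepsilon_+m_t(\varepsilon(k))}t .
$$
Iterate this along the walk from $K$ until it is at most $a$. The walk takes at most $K$ steps, and (5) gives $\mathbb E\sum m_t(\varepsilon_s)\le K+t$. Therefore
$$
|u(K)|^2\ge1-\frac1{16}-\frac C{C_1}-C\varepsilon_0\ge\frac14
$$
for large $C_1$ and small $\varepsilon_0$.

By (12), $L_K\ge\omega/4\ge c(\varepsilon_+K)^{\varepsilon_--1}$. As $\varepsilon_+K\ge K^{2/3}$, this proves (11). ∎

**Theorem 1.** The following bounds hold for $L_k$, and hence also for $R_k$.

i) Every order sequence satisfies $L_K\ge1/(eK)$ for all $K\ge1$.

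ii) Every constant order satisfies $L_K\ge c\log K/K$ for all $K\ge1$.

iii) Every order sequence satisfies $L_k\ge c\,\dfrac{\log k}{k\log\log k}$ for infinitely many $k$.

iv) Every monotone order sequence satisfies $L_k\ge c\log k/k$ for infinitely many $k$.

*Proof.* i) This is the familiar $1/K$ barrier (compare [12,13]). For $f(x)=-x/K$ on $\mathbb R$ and $x(0)=1$, induction in (2) gives $x(k)\ge(1+1/K)^{-k}$.

ii) By i), we may assume $K^{-1/3}\le\varepsilon_0$. There are three cases.

- If $\varepsilon\ge\varepsilon_0$, Lemma 5 i) gives $KL_K\ge\varepsilon_0^2\log K$.
- If $K^{-1/3}\le\varepsilon\le\varepsilon_0$, use (11) with $\varepsilon_\pm=\varepsilon$, and note that $K^{2\varepsilon/3}\ge\frac23\varepsilon\log K$.
- If $\varepsilon<K^{-1/3}$, then (11) with $\varepsilon_-=0$ and $\varepsilon_+=K^{-1/3}$ gives $L_K\ge cK^{-2/3}$.

iii) We may assume $L_k\le\log k/k$ for all large $k$, since otherwise there is nothing to prove. Lemma 5 i) then gives $\varepsilon(k)k^{\varepsilon(k)}\le\log k$. Hence
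$$
\varepsilon(k)\le\frac{2\log\log k}{\log k}\quad\text{for large }k.\tag{14}
$$
For large $K$, apply (11) with $\varepsilon_-=0$ and $\varepsilon_+=4\log\log K/\log K$.

iv) Again we may assume (14), so $\varepsilon(k)$ is nonincreasing and tends to zero. Put $K_n=2^{2^n}$ and $v_n=\varepsilon(K_n)\log K_n$. For large $n$, apply (11) with $\varepsilon_-=\varepsilon(K_n)$ and $\varepsilon_+=(2v_{n-1}+1)/\log K_n$. This gives
$$
\frac{K_nL_{K_n}}{\log K_n}\ge c\,\frac{e^{2v_n/3}}{2v_{n-1}+1}.
$$
Since $v_n\ge0$, the inequality $v_{n-1}\le v_n+1$ holds infinitely often. For those $n$, the right side is at least $c/3$. ∎

### 3.3. Orders attaining the bounds

Let $H_k=\sum_{j=1}^k1/j$. The first construction matches parts ii) and iv) of Theorem 1.

**Theorem 2.** The increasing order $\alpha(k)=H_k/(1+H_k)$ satisfies
$$
R_K\le\frac{71\,(1+H_K)}K\quad\text{for all }K\ge1 .
$$
For a given $K$, the constant order $H_K/(1+H_K)$ satisfies the same bound at time $K$.

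*Proof.* For both choices, $m_k(\varepsilon(k))$ is nondecreasing in $k$. This is clear for the constant order. For the increasing order, $\varepsilon(k)-\varepsilon(k+1)=\varepsilon(k)\varepsilon(k+1)/(k+1)$, so (3) gives
$$
\log\frac{m_{k+1}(\varepsilon(k+1))}{m_k(\varepsilon(k))}\ge\frac{\varepsilon(k+1)}{k+1}-[\varepsilon(k)-\varepsilon(k+1)]H_k=\frac{\varepsilon(k+1)}{k+1}\,[1-\varepsilon(k)H_k]>0 .
$$
Put $d(k,l)=\|x(k)-x(l)\|/2$. By (3), (6) and (8) with $P=1$ and $a=0$, Lemma 3 applies with $\theta=1$, $\beta=\varepsilon(K)$ and $M=K$. Thus
$$\|x(K)-x(l)\|\le\frac{26\,(K-l)}{\varepsilon(K)K},\qquad0\le l<K.$$
By (2), $\|f(x(K))\|\le26\,m_K(\varepsilon(K))/(\varepsilon(K)K)$. Finally, $m_K(\varepsilon(K))\le e^{\varepsilon(K)H_K}\le e$ and $26e<71$. ∎

The second construction removes the logarithm at a prescribed time. A pulse train makes the trajectory Lipschitz on large scales, and a final phase extends this to single steps.

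**Theorem 3.** Let $K\ge32$, $P=\lfloor(K/2)^{1/4}\rfloor$ and $T=P^4$. Choose
$$
\alpha(k)=\begin{cases}3/4,&k\le T,\ k\equiv1\pmod P,\\ 1,&k\le T,\ k\not\equiv1\pmod P,\\ 1-1/P,&T<k\le K.\end{cases}
$$
Then $R_K\le C/K$.

*Proof.* Note that $2T\le K\le11T$, and that $m_K(1/P)\le C$ by (3).

i) We first show that
$$
\|x(k)-x(T)\|\le\Lambda\,(|k-T|+P^3)\quad\text{for all }k\le K,\qquad\Lambda=C/T.\tag{15}
$$
It suffices to treat $|k-T|\le T/4$. Run independent backward walks $A_s$ and $B_s$ from $k$ and $T$. Stop at the first step $N$ at which either

- one of the walks is at most $T/2$, or
- $A_N\le T$ and $A_N\equiv B_N\pmod P$.

By (2), $\|x(A_s)-x(B_s)\|$ is a bounded submartingale up to time $N$.

Let $D=(k-A_N)+(T-B_N)$. If a walk ends at or below $T/2$, then $D\ge T/4$. Otherwise Lemma 4 i) applies to the final pair. As all distances are at most $2$, optional stopping gives
$$
\|x(k)-x(T)\|\le\frac CT\big(|k-T|+\mathbb E\min(D,T)\big).\tag{16}
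$$

After at most $|k-T|$ steps we have $A_s\le T$. From then until stopping, $A$ jumps from a pulse at least once in every $P$ steps. Whatever the simultaneous jump of $B$ is, such a jump makes the walks congruent with probability at least $w_P\ge\frac3{16}P^{-2}$. Hence
$$\mathbb EN\le|k-T|+6P^3.$$

A jump from a pulse has length one with probability $3/4$, and it is then followed by $P-1$ steps that do not start at pulses. Each walk therefore makes at most $1+N/P$ unit jumps from pulses. Its expected number of jumps from pulses is thus at most $\frac43(1+\mathbb EN/P)$.

The truncated mean $m_T$ is at most $2P$ at a pulse and at most $C$ elsewhere. By (5), $\mathbb E\min(D,T)\le C(P+\mathbb EN)$. Together with (16), this proves (15).

ii) Put $S=2\Lambda P^3$. By (15),
$$\|x(i)-x(j)\|\le\Lambda(i-j)+S\quad\text{for }j\le T<i\le K.$$
Define $d(\cdot,0)=1$ and
$$
d(k-T,l-T)=\frac{\|x(k)-x(l)\|-\Lambda(k-l)}{S},\qquad T<l<k\le K .
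$$
By (6) and (7), $d$ satisfies the recursion in Lemma 3, using blocks of length one after $a=T$. In particular, $d\le1$ by induction. By (3) and (8), condition (9) holds with $\theta=1$ and $\beta=1/P$.

Lemma 3 with $M=K-T\ge T$ now gives, for $T<l<K$,
$$
\|x(K)-x(l)\|\le\Big(\Lambda+\frac{13PS}T\Big)(K-l)=27\Lambda(K-l).
$$
The same bound holds for $l\le T$, because then $K-l\ge T$. By (2), $\|f(x(K))\|\le27\Lambda\,m_K(1/P)\le C/K$. ∎

The last construction shows that the factor $\log\log k$ in Theorem 1 iii) cannot be removed for linear systems.

**Theorem 4.** Let $\alpha(k)=1$ for $k\le2^{16}$. For $n\ge16$, use on the epoch $(2^n,2^{n+1}]$ the pulse train with
$$
P_n=2^{\lfloor(\log_2n)/4\rfloor},\qquad\varepsilon_n=\frac{\log_2P_n}n .
$$
Then
$$
L_k\le C\,\frac{\log k}{k\log\log k}\quad\text{for all }k\ge3 .
$$

*Proof.* For linear $f$, (2) gives $f(x(k))=Q_k(J)x(0)$, where the real polynomial $Q_k$ depends only on the orders. In the Euclidean norm, $2J-I$ is a contraction.

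Von Neumann's inequality [19] states that $\|p(U)\|\le\max_{|\zeta|=1}|p(\zeta)|$ for every polynomial $p$ and every Hilbert space contraction $U$. Hence $\|Q_k(J)\|\le\max_{|2z-1|=1}|Q_k(z)|$. This circle is the closure of $\{1/(1-\mathrm i\omega):\omega\in\mathbb R\}$. By conjugation, it suffices to treat rotations with $\omega>0$.

Put $\Lambda_n=2^{-n}/\varepsilon_n$. On epoch $n$, this is comparable to $\log k/(k\log\log k)$. We must prove that $\omega|x(k)|\le C\Lambda_n$ there.

Write $P=P_n$ and $\Lambda=\Lambda_n$. Both change by bounded factors from one epoch to the next. For $k\le2^{n+1}$, (3) gives $m_k\le CP$ for every order used on $(2^{n-1},2^{n+1}]$.

i) *High frequencies.* Let $\omega\ge1/P$. Let $N$ be the number of steps that the walk from $k$ needs to reach $k/2$ or below. Then $|x(k)|\le\mathbb E|z|^N$. Markov's inequality and (5) give $\mathbb P(N\le s)\le CPs/k$. Consequently,
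$$
\omega|x(k)|\le\frac{CP}k\,\frac{\omega|z|}{1-|z|}\le\frac{CP}k\Big(1+\frac2\omega\Big)\le\frac{CP^2}k\le C\Lambda ,
$$
where the last step uses $P^2\le\sqrt n$.

ii) *From (10) to the residual.* Suppose that (10) holds with constant $C\Lambda$ at all times of one block of epoch $n$. We claim that $\omega|x|\le C\Lambda$ on that block. By i), assume $\omega<1/P$.

Let $k$ be the pulse of the block. Let $r\in\{0,\dots,P-1\}$ satisfy $r\equiv-\xi(k)\pmod P$. Since $x(k+r)=z^rx(k)$,
$$
(1-\mathbb E\,z^{r+1})\,x(k)=z\,\mathbb E\,[x(k-\xi(k))-x(k+r)] .
$$
The two times on the right are congruent. The right side therefore has modulus at most $C\Lambda(m_k+P)+2h_k\le C\Lambda P$.

Because $\arg z=\arctan\omega<1/P$, every $z^{r+1}$ has positive imaginary part, and $\operatorname{Im}z^P\ge P\omega/4$. The event $\xi(k)=1$ gives $r+1=P$ and has probability at least $1/2$. Thus $|1-\mathbb E\,z^{r+1}|\ge P\omega/8$. This proves the claim at $k$, and $|x|$ is nonincreasing along the block.

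iii) *Passing to the next epoch.* Let $n\ge17$ and $a=2^n$. Lemma 4 i) and step ii) give $\omega|x|\le C\Lambda$ on the last block of epoch $n-1$. Hence $x$ varies by at most $C\Lambda P$ on that block. Every earlier time is congruent modulo $P_{n-1}$ to a time of this block, so Lemma 4 i) gives
$$
|x(a)-x(l)|\le C\Lambda\,(a-l+P),\qquad l\le a.\tag{17}
$$
Averaging (17), and recalling that $x(l)=x(0)$ for $l<0$, yields $|y(a+1)-x(a)|\le C\Lambda(m_a+P)\le C\Lambda P$. For $1\le r\le P$ we have $x(a+r)=z^ry(a+1)$, and therefore
$$
|x(a+r)-x(a)|\le|y(a+1)-x(a)|+r\omega|x(a)|\le C\Lambda P .
$$
Together with (17), this proves (10) with constant $C\Lambda$ on the first block of epoch $n$. Lemma 4 ii) extends it to the whole epoch, and step ii) bounds the residual there.

The constants do not accumulate over the epochs, because Lemma 4 i) is independent of the earlier history. The finitely many $k\le2^{17}$ are covered by $L_k\le2$. ∎

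**Remark 1.** The orders can be kept in the open interval $(0,1)$, as in [1]. Replacing an order $1$ by $1-\delta$ changes the average in (2) by at most $2\delta$. These errors at most add up, since $J$ is nonexpansive. In Theorem 3, take $\delta=K^{-2}$.

In Theorem 4, take $\delta=(k+1)^{-2}$ at time $k$. The proof for epoch $n$ uses only the bound $|x|\le1$ for the states at times $1,\dots,2^{n-1}$. We may therefore compare with the unperturbed recursion restarted at $2^{n-1}$, and the error is $O(2^{-n})$.

**Remark 2.** Theorems 1–4 give the following optimal rates, up to absolute constants. In the last two rows, the upper bounds hold for all $k\ge3$ and the lower bounds for infinitely many $k$.

| Choice of order | Linear, Euclidean norm | Nonlinear, worst norm |
|---|---|---|
| Constant, tuned to $K$ | $\log K/K$ | $\log K/K$ |
| Time varying, tuned to $K$ | $1/K$ | $1/K$ |
| One monotone sequence | $\log k/k$ | $\log k/k$ |
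| One arbitrary sequence | $\dfrac{\log k}{k\log\log k}$ | between $\dfrac{\log k}{k\log\log k}$ and $\dfrac{\log k}k$ |

## 4. Illustrative Examples

Both examples are treated analytically.

**Example 1.** Let $F(u,v)$ be continuously differentiable, convex in $u$ and concave in $v$, with a saddle point. Then $f=(-\partial_uF,\partial_vF)$ is dissipative in the Euclidean norm. System (1) is the descent–ascent form of the gradient algorithm (93) of [1].

For $F=\omega uv$ and $\alpha\equiv1$, the normalized residual is $\omega(1+\omega^2)^{-K/2}$. At $\omega=K^{-1/2}$ it is at least $(eK)^{-1/2}$. To guarantee a residual $\delta$ on all such saddle problems, the integer order algorithm therefore needs at least $c\delta^{-2}$ steps. By Theorems 2 and 3, a suitable constant order needs $O(\delta^{-1}\log(1/\delta))$ steps, and a suitable time varying order needs $O(\delta^{-1})$.

**Example 2.** The quadratic inequality of [1] yields stability from the condition $x^{\rm T}f(x)\le0$. Under this condition alone, no order sequence guarantees a residual below $1/(e\sqrt K)$ within $K$ steps.

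Fix the orders and $K$. Put $\omega=K^{-1/2}$ and $\varphi=\arctan\omega$. In $\mathbb C$, define
$$x(k)=\frac{y(k)}{1-\mathrm i\sigma_k\omega},\qquad\sigma_k=-\operatorname{sign}\operatorname{Im}y(k).$$
Choose $x(0)$ of modulus one in the sector $|\arg x|<\varphi$ so that no $y(k)$ with $k\le K$ is real. Only finitely many angles are excluded, since there are finitely many sign patterns.

Each step rotates $y(k)$ by $\varphi$ across the real axis and multiplies its modulus by $\cos\varphi$. The trajectory thus stays in the sector, and $\operatorname{Im}x(k)$ has the sign $\sigma_k$. Moreover, $\operatorname{Re}x(k)\ge\cos^2\!\varphi\,\operatorname{Re}y(k)$. Induction gives $\operatorname{Re}y(k)\ge\cos^{2k-1}\!\varphi$, so $|x(k)|\ge\cos^{2k}\!\varphi\ge1/e$ for $k\le K$.

Let $\psi$ be continuous and equal to the sign function outside a sufficiently small neighborhood of zero. The trajectory solves (1) for $f(x)=\mathrm i\omega\,\psi(\operatorname{Im}x)\,x$. This field satisfies $x^{\rm T}f(x)=0$ everywhere, yet
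$$|f(x(k))|\ge\frac1{e\sqrt K},\qquad1\le k\le K.$$

## 5. Conclusions

This paper has examined how far the choice of order can accelerate a dissipative nabla Caputo system with a fixed gain. At a prescribed time, a time varying order reaches the optimal rate $1/K$, which no constant order does. Over all times, no order sequence reaches $1/k$. The exact all-time rate is $\log k/k$ for monotone orders, and it is $\log k/(k\log\log k)$ for unrestricted orders on linear Euclidean systems. Whether oscillating orders also gain the factor $\log\log k$ for nonlinear systems is not settled here.

## References

[1] Y. Wei, Y. Chen, T. Liu, Y. Wang, Lyapunov functions for nabla discrete fractional order systems, ISA Trans. 88 (2019) 82–90; arXiv:1812.11368.

[2] N. Aguila-Camacho, M. A. Duarte-Mermoud, J. A. Gallegos, Lyapunov functions for fractional order systems, Commun. Nonlinear Sci. Numer. Simul. 19 (2014).

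[3] M. Gomoyunov, Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems, arXiv:1710.07003.

[4] Y. Wei, X. Zhao, Y. Wei, Y. Chen, Lyapunov stability criteria in terms of class K functions for Riemann–Liouville nabla fractional order systems, ISA Trans. 131 (2022) 137–145.

[5] P. M. Gade, S. Bhalekar, J. Chevala, Analysis of the maps with variable fractional order, arXiv:2502.07290.

[6] D. Matignon, Stability results for fractional differential equations with applications to control processing, Computational Engineering in Systems Applications, 1996.

[7] H. Brezis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978).

[8] G. Gu, J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020).

[9] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017).

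[10] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021).

[11] D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021).

[12] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.

[13] J. P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in normed spaces, Math. Program. 199 (2023).

[14] M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math. 227 (2018).

[15] J.-B. Baillon, R. E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 1996.

[16] H. Ishii, P.-L. Lions, Viscosity solutions of fully nonlinear second-order elliptic partial differential equations, J. Differential Equations 83 (1990).

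[17] G. Kornowski, O. Shamir, Open problem: anytime convergence rate of gradient descent, COLT, 2024.

[18] M. Sibuya, Generalized hypergeometric, digamma and trigamma distributions, Ann. Inst. Statist. Math. 31 (1979).

[19] J. von Neumann, Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes, Math. Nachr. 4 (1951).
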